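# A Sharp Completeness Theorem for the Counterfactual Calculus with Counterfactual Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual randomization makes some counterfactual distributions accessible to experiment. Yang and Bareinboim organized these distributions into two layers, $\mathcal L_{2.25}$ and $\mathcal L_{2.5}$. They showed that the counterfactual calculus, confined to either layer, is complete for identification from observational and interventional data. We extend their theorem to counterfactual data, to all rational functions of probabilities as queries, and to every fixed choice of finite domains. We first show that the confined calculus derives every valid equality in its layer. We then prove it complete for identification from any set of fully recorded $\mathcal L_{2.25}$ experiments. The same holds in $\mathcal L_{2.5}$ if no run passes every value of a variable to the children in its c-component. When all arms of each randomization are available, one exception per c-component is allowed. The condition is sharp: with one exceptional variable and selected arms, a probability can be identifiable through a square root and through no rational formula. Completeness can also fail for fully randomized experiments on binary variables.

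## 1 Introduction

Causal conclusions depend both on what can be measured and on what is assumed. The *Pearl Causal Hierarchy* sorts causal quantities into observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers [1]. Part of the third layer can be sampled. *Counterfactual randomization* records the natural value of a variable while passing randomized values to its children [2, 12]. For instance, a trial can record a patient's preferred treatment $x'$, administer $x$, and so measure $P(y_x\mid x')$.

Yang and Bareinboim [18] distinguish two strengths of this operation. In $\mathcal L_{2.25}$ all children of a variable receive the same value, while in $\mathcal L_{2.5}$ they may receive different ones. Their Theorem 2 states that a quantity in either layer is identifiable from observational and interventional distributions exactly when the *ctf-calculus* [3] reduces it to those distributions without leaving the layer. Each rule application is then an equality that could be tested experimentally. However, the theorem does not accept the new experiments as input. Its proof also relies on the CTFID algorithm [4], which can fail on queries that are identifiable once the domains are known (Example 1).

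The closest later result is due to Raghavan and Bareinboim [13]. Their algorithm CTFIDU$^+$ is complete for unconditional joint queries given realizable distributions. Other completeness results cover conditional causal effects from experiments [8] and conditional path-specific effects from observations [10]. On the negative side, Kivva, Novik and Kiyavash [9] show that do-calculus is incomplete when the inputs are arbitrary margins. Regarding constraints, Evans [6] determined all equalities that a diagram imposes on a discrete observational distribution. Ibeling and Icard [7] study axiomatizations of diagrams in the unrestricted counterfactual language.

This paper asks whether the calculus of a realizable layer is complete for the experiments that define that layer. Our contributions are the following.

(1) **Completeness for Equalities.** The calculus of each layer derives every valid equality between rational expressions in that layer (Thm. 1). Higher models in the hierarchy therefore add no equalities to these layers (Cor. 2).

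(2) **Completeness for Counterfactual Data.** On every fixed choice of domains, the calculus is complete for all rational queries, including conditionals, contrasts and ratios. This holds for all $\mathcal L_{2.25}$ designs, and for $\mathcal L_{2.5}$ designs under a condition on *saturation* (Thm. 2).

(3) **Sharpness.** Without that condition, even the unrestricted calculus is incomplete (Thm. 3). Unlike the example in [9], ours record every variable that is not erased by intervention, and they have no rational formula even for generic models.

**Notations.** Variables are written in capitals, values in lower case, and sets in bold. Each domain $Val(W)$ is finite, fixed, and has at least two elements. The diagram $\mathcal G$ over $\mathbf V$ is acyclic, with parent sets $\mathbf{Pa}_W$ and induced subgraphs $\mathcal G[\mathbf A]$. A *c-component* is a connected component of the bidirected edges. The graph $\mathcal G_{\overline{\mathbf X}}$ omits the edges into $\mathbf X$. The *minimal form* $\|W_{\mathbf x}\|$ keeps in the subscript only the ancestors of $W$ in $\mathcal G_{\overline{\mathbf X}}$.

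**Definitions and Background.** A structural causal model (SCM) [11] *compatible* with $\mathcal G$ computes each $W$ from $\mathbf{Pa}_W$ and from mutually independent exogenous variables. Two mechanisms may share an exogenous variable only across a bidirected edge.

A *slot* is a counterfactual $W_{\mathbf a}$ with $\mathbf a\in Val(\mathbf{Pa}_W)$. The *response* $R_W$ lists all slots of $W$, and every counterfactual is a function of $\mathbf R=(R_W)_W$. We write $\Omega$ for the class of compatible SCMs in which $\mathbf R$ has full support.

A *factor* $\phi$ assigns values to a set of slots, called its *shape*. The probabilities $P(\phi)$ are the ctf-factors of [4]. Let $\mathbf V(\phi)$ be the set of variables with a slot in $\phi$. The *components* of $\phi$ are its restrictions to the c-components of $\mathcal G[\mathbf V(\phi)]$. A factor with exactly one component is *connected*.

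## 2 Completeness within the Realizable Layers

We describe the languages and experiments (Sec. 2.1), specify the calculus (Sec. 2.2), and state the completeness results (Sec. 2.3). All proofs are in Appendix A.

### 2.1 Formal Languages and Experiments

It is convenient to restate the layers of [18, Def. 3 and Lemma 1(b)] using edge interventions [16]. A *regime* $\rho$ *sets* some directed edges $B\to C$ to values in $Val(B)$ and leaves the others *natural*. The regime $\rho_{\mathbf x}$ sets exactly the edges out of $\mathbf X$, according to $\mathbf x$.

Let $Up(W_{\mathbf x})$ consist of the variables, including $W$, that reach $W$ by a directed path containing no member of $\mathbf X$. We say that $W_{\mathbf x}$ *agrees with* $\rho$ if $\rho$ and $\rho_{\mathbf x}$ treat all edges into members of $Up(W_{\mathbf x})$ identically.

**Definition 1** (Layers). A *term* is a probability $P(W^1_{\mathbf x_1}=w_1,\dots,W^n_{\mathbf x_n}=w_n)$ with $W^j\notin\mathbf X_j$.

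- Every term is in $\mathcal L_3$.
- It is in $\mathcal L_{2.5}$ if the $W^j$ are distinct and its counterfactuals agree with one regime.
- It is in $\mathcal L_{2.25}$ if, in addition, the $\mathbf x_j$ are restrictions of one assignment $\mathbf x$ and the regime can be taken to be $\rho_{\mathbf x}$.

Membership does not depend on the values $w_j$, and it survives deletion of conjuncts. A factor is in $\mathcal L_{2.5}$ when it has at most one slot per variable. It is in $\mathcal L_{2.25}$ when its subscripts are also mutually consistent. As in [18], nested counterfactuals are treated as sums of terms. Throughout, $\ell\in\{2.25,2.5,3\}$.

**Definition 2** (Experiments and Designs). An *experiment* $(\mathbf A,\rho)$ consists of a set $\mathbf A$ of recorded variables and a regime on the edges into members of $\mathbf A$. The regime must set every such edge that starts outside $\mathbf A$. Variables outside $\mathbf A$ are *erased*.

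Each outcome $\mathbf v\in Val(\mathbf A)$ defines a factor, called an *entry*. It assigns $v_W$ to the slot of $W\in\mathbf A$ whose subscript is read from $\rho$ on set edges and from $\mathbf v$ on natural edges.

A *design* is a finite set of experiments. Its *data* are the probabilities of all its entries, and it is *in $\mathcal L_\ell$* if these are. It is *randomized* if it is closed under applying any map $g:Val(X)\to Val(X)$ to all values set on edges out of any one variable $X$.

Observation is $(\mathbf V,\emptyset)$, and $do(\mathbf x)$ is $(\mathbf V\setminus\mathbf X,\rho_{\mathbf x})$. Also recording the natural value of $\mathbf X$ gives $(\mathbf V,\rho_{\mathbf x})$. An experiment is thus one arm of a trial. Taking all arms of independent randomizers with full support gives a randomized design.

**Definition 3** (Saturation). A factor $\phi$ *exhausts* $W\in\mathbf V(\phi)$ if every value of $W$ occurs in the subscript of some slot of $\phi$ whose variable lies in the c-component of $\mathcal G$ containing $W$. A design *saturates* $W$ if one of its entries exhausts $W$.

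If the children of $W$ receive at most $k_W$ distinct values in any run and $|Val(W)|>k_W$, then $W$ is not saturated. In $\mathcal L_{2.25}$ we have $k_W\le1$, so saturation never occurs.

### 2.2 Inferential Machinery

The ctf-calculus has three rules, which are sound for compatible SCMs [3, 18].

**Rule 1** (Consistency). $P(\mathbf y_{\mathbf t\mathbf x},\mathbf x_{\mathbf t},\mathbf w_*)=P(\mathbf y_{\mathbf t},\mathbf x_{\mathbf t},\mathbf w_*)$.

**Rule 2** (Independence). $P(\mathbf y_{\mathbf r}\mid\mathbf x_{\mathbf t},\mathbf w_*)=P(\mathbf y_{\mathbf r}\mid\mathbf w_*)$ if $\mathbf W_*$ d-separates $\mathbf Y_{\mathbf r}$ from $\mathbf X_{\mathbf t}$ in their ancestral multi-world network.

**Rule 3** (Exclusion). $P(\mathbf y_{\mathbf x\mathbf z},\mathbf w_*)=P(\mathbf y_{\mathbf z},\mathbf w_*)$ if $\mathbf X$ contains no ancestor of $\mathbf Y$ in $\mathcal G_{\overline{\mathbf Z}}$.

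We use Rule 2 only for slots. In that case the network consists of the slots and latent parents. Two slots share a latent parent only if their variables coincide or are joined by a bidirected edge.

In $\mathcal L_{2.25}$ an intervention reaches all children together, so in that layer we read Rule 1 simultaneously. Given a conjunct $X_{\mathbf t}=x$, one step may add $x$ to several other counterfactuals $Y^j_{\mathbf t_j}$ for which $X\notin\mathbf T_j$ and $\|X_{\mathbf t_j}\|=\|X_{\mathbf t}\|$. This is sound because $X_{\mathbf t_j}=X_{\mathbf t}$.

For example, with $Z\to X\to Y$ and $Z\to Y$, both sides of $P(z,x',y_x)=P(z,x'_z,y_{xz})$ lie in $\mathcal L_{2.25}$, although changing only one subscript leaves it. The completeness proof in [18] likewise passes to factors in one step. The other two layers need no such convention.

**Definition 4** (Queries and Derivations). An *$\ell$-query* is an expression built from $\mathcal L_\ell$ terms and constants by $+,-,\times,\div$, in which no divisor vanishes anywhere on $\Omega$. We write $Q\equiv_\ell Q'$ if a finite sequence of $\ell$-queries leads from $Q$ to $Q'$, with each step applying one of the following:

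1. a rule whose terms all lie in $\mathcal L_\ell$;
2. a probability axiom within $\mathcal L_\ell$ (normalization, marginalization, conditioning, or simplification of repeated or contradictory conjuncts);
3. an identity of arithmetic, with the terms treated as indeterminates.

A query is *$\ell$-reducible* to a design if it is $\equiv_\ell$ to a query containing only data. It is *identifiable* if any two models in $\Omega$ with equal data give it equal values.

### 2.3 Completeness

**Theorem 1** (Completeness for Equalities). *Two $\ell$-queries $Q,Q'$ agree on $\Omega$ if and only if $Q\equiv_\ell Q'$.*

In particular, whatever distributions are available, the calculus derives every valid identification formula that is itself an $\ell$-query. The main theorem gives conditions under which identifiability guarantees such a formula.

**Theorem 2** (Completeness for Counterfactual Data). *Consider a design in $\mathcal L_\ell$ such that either*

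*(a) it saturates no variable, or*

*(b) it is randomized and saturates at most one variable in each c-component of $\mathcal G$.*

*Then an $\ell$-query is identifiable if and only if it is $\ell$-reducible to the design.*

The proof also provides a finite test. It constructs algebraically independent factor probabilities $\theta$ in which every term is a polynomial, and a subvector $\theta_K$ that carries exactly the information in the data. A query is identifiable precisely when its expression in $\theta$ depends only on $\theta_K$.

**Corollary 1** (Layer 2.25). *For every diagram, every choice of finite domains and every design in $\mathcal L_{2.25}$, each identifiable $2.25$-query is $2.25$-reducible.*

Observational and interventional designs satisfy (a). Theorem 2 therefore yields the completeness statement of [18] on each fixed choice of domains.

**Example 1** (Binary Treatment). Let $X\to Y$ and $X\leftrightarrow Y$, with $X$ binary. Suppose the data come from observation and from $do(X=1)$. A classical identity [11, 15] gives
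$$P(Y_1=y\mid X=0)=\frac{P(Y_1=y)-P(X=1,Y=y)}{P(X=0)}.$$
CTFID fails here, because one connected factor involves both $X=0$ and the subscript $1$. A proof of completeness on fixed domains thus cannot rest on that algorithm. ∎

**Example 2** (Combining Counterfactual Experiments). Let $Y\leftarrow X\to Z$, with all three pairs confounded. One trial randomizes only $X\to Y$, and another randomizes only $X\to Z$. For binary $X$, case (b) applies, and
$$P(y_0,z_1)=P(X=1,y_0,z_1)+P(X=0,y_0,z_1).$$
The two summands come from different trials. For ternary $X$, case (a) applies, and the test shows that the query is not identifiable (App. A.2). ∎

## 3 The Hierarchy and the Limits of Completeness

Theorem 4 of [18] shows that the constraints of a lower model are contained in those of a higher one. Soundness and Theorem 1 give the converse for equalities in the lower language.

**Corollary 2** (Conservative Hierarchy). *If $\ell\le\ell'$ and $Q,Q'$ are $\ell$-queries, then $Q\equiv_{\ell'}Q'$ if and only if $Q\equiv_\ell Q'$.*

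Untestable rules are therefore never needed to prove an equality between realizable quantities. They also cannot repair the failures in the next theorem.

We say that $Q$ *has a rational formula* if $q(\text{data})\,Q=p(\text{data})$ on $\Omega$ for polynomials $p,q$ with $q(\text{data})$ not identically zero. Every reducible query has one. The denominator is allowed to vanish on some models.

**Theorem 3** (Incompleteness under Saturation). *In each of the following cases there are a diagram, a design in $\mathcal L_{2.5}$, and an identifiable query with no rational formula. In particular, the query is not $3$-reducible.*

*(a) For any given $d\ge2$, exactly one variable is saturated, it has $d$ values, all other variables are binary, and the query is a single $\mathcal L_{2.5}$ probability.*

*(b) The design is randomized, all variables are binary, and the query is a polynomial in $\mathcal L_{2.5}$ probabilities.*

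For $d=2$, part (a) uses ten variables and five experiments. The data reveal the pairwise products of three unknown probabilities, and the query is recovered through a square root. In part (b) the data determine the cube of the query.

Thus $|Val(W)|>k_W$ for all $W$ guarantees completeness, while equality at a single variable can destroy it. Moreover, neither hypothesis of Theorem 2(b) can be dropped. Table 1 summarizes the results.

| Design | Saturated variables | Complete in general? |
|---|---|---|
| $\mathcal L_{2.25}$, any arms | none can occur | yes |
| $\mathcal L_{2.5}$, any arms | none | yes |
| $\mathcal L_{2.5}$, any arms | one | no |
| $\mathcal L_{2.5}$, randomized | at most one per c-component | yes |
| $\mathcal L_{2.5}$, randomized | unrestricted | no |

*Table 1: Completeness of the ctf-calculus on fixed finite domains.*

## 4 Conclusions

The calculus of a realizable layer proves all valid equalities in that layer (Thm. 1). It solves every identification problem posed by $\mathcal L_{2.25}$ designs, and those posed by $\mathcal L_{2.5}$ designs with limited saturation (Thm. 2). Outside these conditions, identification can require the extraction of roots (Thm. 3).

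Two questions about randomized designs remain open. We have not determined the least number of saturated variables that permits failure, or whether failure can occur for a single probability. We also make no claim of efficiency, since the test behind Theorem 2 can take at least exponential time.

# Appendices

## A Proofs

### A.1 Supporting Lemmas

Fix a topological order of $\mathbf V$. The first two lemmas are the ancestral transformation of [4] and the c-component factorization of [17, 4]. We prove them to check that every intermediate term stays in the layer.

**Lemma A.1** (Reduction to Factors). *Every $\mathcal L_\ell$ term is $\equiv_\ell$ to a sum of probabilities of $\mathcal L_\ell$ factors.*

*Proof.* Suppose $W_{\mathbf x}$ agrees with $\rho$. Then $Up(W_{\mathbf x})$ consists of the variables that reach $W$ along natural edges, and $\|W_{\mathbf x}\|$ is determined by the set edges into these variables. Hence two counterfactuals of one variable that agree with $\rho$ have the same minimal form. Also, $B_{\mathbf x}$ agrees with $\rho$ for every $B\in Up(W_{\mathbf x})$.

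*Case $\ell\in\{2.5,3\}$.* Among the counterfactuals in the term that are not slots, choose $W_{\mathbf x}$ with $W$ latest. For each parent $B\notin\mathbf X$, bring $B_{\mathbf x}$ into the term if it is absent. If $\ell=2.5$ and another counterfactual of $B$ is present, rewrite that one by Rule 3 through the common minimal form. Otherwise introduce $B_{\mathbf x}$ by marginalization.

Rule 1 now adds the values of these parents to the subscript of $W$. Rule 3 removes the non-parents, leaving a slot.

For $\ell=2.5$, the terms before the use of Rule 1 agree with the original regime. Those after it agree with the regime that also sets the remaining edges into $W$. Indeed, by the choice of $W$, no other counterfactual has $W$ in its $Up$ set.

Each round removes one non-slot and creates non-slots only at earlier variables, so the process terminates. For $\ell=3$, finish by merging repeated slots and discarding contradictory terms.

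*Case $\ell=2.25$.* Let $\mathbf x$ witness membership. If every subscript contains all parents of its variable, Rule 3 gives a factor. Otherwise some parent $B$ is missing from a subscript, and agreement with $\rho_{\mathbf x}$ forces $B\notin\mathbf X$.

Introduce $B_{\mathbf x}$ by marginalization if $B$ has no conjunct, and write its conjunct as $B_{\mathbf t}=b$. For every other $W_{\mathbf s}$ with $B\in Up(W_{\mathbf s})$ we have $\|B_{\mathbf s}\|=\|B_{\mathbf t}\|$. Rule 1 adds $b$ to all these subscripts.

The modified counterfactuals agree with $\rho_{\mathbf x,b}$. So do the others, since $B$ has no edge into their $Up$ sets. The new term is therefore in $\mathcal L_{2.25}$. The set $\mathbf X$ has grown, so the process terminates. □

**Lemma A.2** (Factorization). *If an $\mathcal L_\ell$ factor $\phi$ has components $\phi_1,\dots,\phi_k$, then $P(\phi)\equiv_\ell\prod_jP(\phi_j)$.*

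*Suppose also that $\phi$ has one slot for each of $W_1<\dots<W_n$, and let $\phi^i$ be its restriction to $W_1,\dots,W_i$. Then*
$$P(\phi_j)\equiv_\ell\prod_{W_i\in\mathbf V(\phi_j)}\frac{P(\phi^i)}{P(\phi^{i-1})}.\tag{1}$$

*Proof.* Slots in different components are joined by no path in the multi-world network. Expand $P(\phi)$ by the chain rule, and use Rule 2 to delete from each conditional the slots of other components. Every term involved is a restriction of $\phi$, so it is in the layer and positive on $\Omega$.

For (1), split each $P(\phi^i)$ into its parts inside and outside $\mathbf V(\phi_j)$. The outside parts cancel in each ratio, and the inside parts telescope. □

We next choose coordinates. They are a variant of the connected-set parameters of [5], in which the omitted value of a variable may change from one shape to another. This freedom lets us adapt the coordinates to a design.

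An *omission rule* orders the slots of each connected shape and names one *omitted value* for each slot. That value may depend on the shape and on the values of earlier slots. A connected factor is *basic* if no slot takes its omitted value. Let $\mathfrak B$ be the set of basic factors, and put $\theta=(P(\phi))_{\phi\in\mathfrak B}$.

We write $\phi\setminus\sigma$ for the result of deleting a slot $\sigma$, and $\phi[\sigma\mapsto w]$ for the result of changing its value. Neither operation changes any subscript. If $W$ has only one slot in $\phi$, we write $W$ for that slot.

**Lemma A.3** (Normal Form). *For any omission rule, every $\mathcal L_\ell$ term is $\equiv_\ell$ to a polynomial in the probabilities of basic $\mathcal L_\ell$ factors. For a factor $\phi$, only shapes contained in that of $\phi$ are needed.*

*Proof.* By Lemma A.1 it suffices to treat factors. The empty factor has probability 1, and a disconnected factor splits by Lemma A.2. If $\phi$ is connected and not basic, let $\sigma$ be its first slot that takes its omitted value, say $s$. Use
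$$P(\phi)=P(\phi\setminus\sigma)-\sum_{w\ne s}P(\phi[\sigma\mapsto w]).\tag{2}$$
The first factor on the right has fewer slots. Each of the others is basic or has its first omitted value at a later slot. Hence the rewriting terminates. □

The dimension statement underlying the next lemma is Evans's theorem [6] applied to the responses. We give a direct proof for our coordinates. It combines a perturbation of the uniform law, as in [6], with parities along a tree, as in [14].

**Lemma A.4** (Free Coordinates). *For any omission rule, $\theta(\Omega)$ contains a nonempty open subset of $\mathbb R^{\mathfrak B}$.*

*Proof.* Let $\nu$ be the uniform law of $\mathbf R$. For $\phi\in\mathfrak B$ and a slot $\sigma$ of $\phi$, let $s_\sigma$ be the omitted value determined by the earlier values of $\phi$. Define
$$h_{\phi,W}(\mathbf r)=\prod_{\sigma\text{ a slot of }W\text{ in }\phi}\big(\mathbf 1[r_\sigma=\phi_\sigma]-\mathbf 1[r_\sigma=s_\sigma]\big),\qquad h_\phi=\prod_{W\in\mathbf V(\phi)}h_{\phi,W}.$$
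Each $h_{\phi,W}$ depends only on $r_W$ and has $\nu$-mean zero.

For each $\phi$, choose a bidirected spanning tree of $\mathbf V(\phi)$ and put fair signs on its edges. All signs, for all $\phi$, are independent. Let $\epsilon_{\phi,W}$ be the product of the signs of this tree at $W$, with the empty product equal to 1. Given the signs, draw the responses independently, with densities
$$1+\sum_{\phi:\,W\in\mathbf V(\phi)}c_{\phi,W}\,\epsilon_{\phi,W}\,h_{\phi,W}$$
relative to the uniform law. Here $c_{\phi,W}=\gamma:=1/(2|\mathfrak B|)$, except at one chosen vertex of each tree, where it equals $\tau_\phi\gamma^{1-|\mathbf V(\phi)|}$.

For small $\tau$ these densities are positive. Each sign is shared only across a bidirected edge, so this defines a model in $\Omega$.

Multiply the densities and average over the signs. A summand survives exactly when, for each $\phi$, either all or none of the vertices of its tree select $\phi$. The density of $\mathbf R$ is therefore a polynomial in $\tau$ of the form
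$$1+\sum_\phi\tau_\phi h_\phi+O(|\tau|^2).$$

At $\tau=0$, the Jacobian of $\tau\mapsto\theta$ has entries $J_{\psi\phi}=E_\nu[\mathbf 1_\psi h_\phi]$. Such an entry vanishes unless the shape of $\phi$ is contained in that of $\psi$.

Suppose the shapes are equal and $\psi\ne\phi$. At the first slot where they differ, they have the same omitted value. The value of $\psi$ there is neither that value nor the value of $\phi$, so $J_{\psi\phi}=0$. Finally, $J_{\phi\phi}=\nu(\phi)>0$.

Ordered by number of slots, $J$ is triangular and invertible. The inverse function theorem gives the claim. □

The next lemma collects the factors that a design makes accessible.

**Lemma A.5** (Accessible Factors). *Under either hypothesis of Theorem 2, there is a family $\mathcal K$ of factors with the following properties.*

*(K0) It contains all entries. Each member is a restriction of an entry, and its probability is $\ell$-reducible.*

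*(K1) It contains the components of its members.*

*(K2) If $\phi\in\mathcal K$ gives $W$ a value that occurs as a value of $W$ in no subscript of $\phi$, then $\phi[W\mapsto w]\in\mathcal K$ for all $w$.*

*(K3) If $\phi$ is connected and $\phi[W\mapsto w]\in\mathcal K$ for all $w$, then $\phi\setminus W\in\mathcal K$.*

*Proof.* *Hypothesis (a).* Close the design under two operations on an experiment $(\mathbf A,\rho)$:

1. Delete a variable that has no natural edge to a member of $\mathbf A$.
2. Restrict to a c-component $\mathbf C$ of $\mathcal G[\mathbf A]$, setting the natural edges from $\mathbf A\setminus\mathbf C$ into $\mathbf C$ according to any one assignment to $\mathbf A\setminus\mathbf C$.

Let $\mathcal K$ consist of the entries of the resulting experiments. Both operations produce restrictions of old entries.

Under operation 1, the new probabilities are sums of old ones. This operation always applies to the last recorded variable, so all prefixes $\phi^i$ of an entry are obtained by summation. Equation (1) then handles operation 2. This proves (K0), and operation 2 gives (K1).

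Under the premise of (K2), $W$ has no natural outgoing edge in an experiment containing $\phi$. Changing its outcome thus changes no subscript, which proves (K2).

For (K3), $\phi$ is connected and $W$ is not saturated, so some value $w$ of $W$ occurs in no subscript of $\phi$. In an experiment containing $\phi[W\mapsto w]$, operation 1 therefore applies to $W$.

*Hypothesis (b).* For $W\in\mathbf V(\phi)$ and a map $g:Val(W)\to Val(W)$, let $\phi^g$ result from applying $g$ to the value of $W$ and to all values of $W$ in subscripts. Call a family *stable* if it is closed under all these operations. The entries of a randomized design form a stable family. Stability implies (K2), by taking a map $g$ that moves only the value that $\phi$ gives to $W$.

Consider two ways of enlarging a family:

1. Add every $\phi\setminus X$ for which all $\phi[X\mapsto x]$ are present.
2. Add all components of members.

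Both preserve stability, since applying $g$ at a retained variable commutes with them. Starting from the entries, repeat the first enlargement until nothing changes, then apply the second, and iterate. There are finitely many factors, so this ends in a stable family $\mathcal K$ satisfying (K1)–(K3). Its members are restrictions of entries.

The first enlargement preserves reducibility by marginalization. A stable family closed under it contains all prefixes of its members, because the last variable of a factor occurs in no subscript and (K2) applies. By (1), the second enlargement then preserves reducibility too. This proves (K0). □

For the counterexamples we need laws that obey the equalities of the model without being probabilities. A *formal law* is a complex measure $\mu$ on the values of $\mathbf R$, of total mass 1, such that $\mu(\phi)$ is the product of its values on the components of $\phi$, for every factor $\phi$.

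**Lemma A.6** (Formal Laws). *Label each domain $\{0,1,\dots\}$ and omit the value 0 in every slot.*

*(i) Every $\theta\in\mathbb C^{\mathfrak B}$ is the coordinate vector of a unique formal law. Its values on factors are given by the polynomials of Lemma A.3.*

*(ii) Suppose each member of $\mathbf H$ has a bidirected edge to every other variable. Let $\mu,\mu^\circ$ be formal laws, and let $\Delta$ be the marginal of $\mu^\circ-\mu$ on the responses outside $\mathbf H$. Let $\eta$ be any map from those responses to the responses of $\mathbf H$. Then adding to $\mu$ the image of $\Delta$ under $\mathbf r\mapsto(\mathbf r,\eta(\mathbf r))$ gives a formal law.*

*(iii) Let $Q$ be a polynomial in factor probabilities. Suppose that, for every model in $\Omega$ outside the zero set of some nonzero polynomial in $\theta$, there is a formal law with the same data and a different value of $Q$. Then $Q$ has no rational formula.*

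*Proof.* (i) Let $\pi_\phi$ be the polynomial for $\phi$, and set $\mu(\mathbf r)=\pi_{\mathbf r}(\theta)$. The identities $\sum_{\mathbf r\supseteq\phi}\pi_{\mathbf r}=\pi_\phi$ and $\pi_\phi=\prod_j\pi_{\phi_j}$ hold on an open set by Lemma A.4. They therefore hold identically, so $\mu$ is a formal law with coordinates $\theta$. Uniqueness holds because the rewriting of factors in Lemma A.3 is valid for every formal law.

(ii) The new measure has mass 1, and its marginal outside $\mathbf H$ is that of $\mu^\circ$. A factor that involves $\mathbf H$ is connected, so it imposes no condition.

(iii) By Lemma A.4, an identity $q(\text{data})Q=p(\text{data})$ on $\Omega$ is a polynomial identity in $\theta$. By (i) it holds for all formal laws. Choose a model outside the exceptional set with $q(\text{data})\ne0$. Every formal law with the same data then has the same value of $Q$, a contradiction. □

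### A.2 Proofs for Main Theorems

**Proof of Theorem 1.** Derivable equalities are valid by soundness. Conversely, suppose $Q=Q'$ on $\Omega$. Fix an omission rule and replace every term by its polynomial from Lemma A.3. This preserves the values of all divisors, so the results are still $\ell$-queries. By Lemma A.4 they agree on an open set. They are thus the same rational function of the basic probabilities, and an arithmetic step joins them. □

**Proof of Theorem 2.** Reducible queries are identifiable by soundness. For the converse, take $\mathcal K$ from Lemma A.5.

*Step 1: choice of coordinates.* Whether a factor exhausts a variable depends only on its shape. Consider the shape of a connected member of $\mathcal K$. Its variables lie in one c-component, and by (K0) any variable it exhausts is saturated. Hence it exhausts at most one variable. Call this variable $H$ if it exists, and order it last.

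For each $W\ne H$, omit a value of $W$ that occurs in no subscript of the shape. For $H$, given the values of the other variables, omit a value that makes the resulting factor fall outside $\mathcal K$, if there is one. Make all remaining choices, including those for other shapes, arbitrarily. Put $K=\mathcal K\cap\mathfrak B$.

*Step 2: the data are polynomials in $\theta_K$.* Suppose a connected $\phi\in\mathcal K$ gives $W$ its omitted value. Then all $\phi[W\mapsto w]$ lie in $\mathcal K$. For $W\ne H$ this is (K2). For $W=H$, the omitted value produced a member of $\mathcal K$, so by its choice every value does.

By (K3), $\phi\setminus W$ also lies in $\mathcal K$. Together with (K1), this shows that the rewriting of Lemma A.3 never leaves $\mathcal K$ when it starts there. In particular, the probability of every entry is a polynomial in $\theta_K$.

*Step 3: elimination of the other coordinates.* Let $Q$ be identifiable. Substituting the polynomials of Lemma A.3 and clearing fractions gives $Q\equiv_\ell p(\theta)/q(\theta)$, where $q$ vanishes nowhere on $\theta(\Omega)$.

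By Lemma A.4, $\theta(\Omega)$ contains an open box. Two points of the box with equal $\theta_K$ have equal data, and hence equal values of $Q$. The derivatives of $p/q$ in all other coordinates therefore vanish on the box, and so vanish identically.

Consequently $p/q=p_0(\theta_K)/q_0(\theta_K)$ with $p_0,q_0$ coprime. Since $pq_0=p_0q$, the polynomial $q_0$ divides $q$. It thus vanishes nowhere on $\theta(\Omega)$, and
$$Q\equiv_\ell p_0(\theta_K)/q_0(\theta_K).$$
By (K0), each coordinate of $\theta_K$ is $\ell$-reducible. Substituting these reductions completes the derivation. □

Consider again Example 2 with ternary $X$. Every derived experiment that records $Y$ and $Z$ also records $X$. So $\mathcal K$ has no factor of shape $\{Y_0,Z_1\}$, and its omitted values can be chosen to make the query basic. The query is then a coordinate outside $K$, and it is not identifiable.

**Proof of Theorem 3(a).**

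*Diagram.* Let $Val(H)=\{0,\dots,d-1\}$. The binary variables are $Z$, $W$, $Y$, and $T_{ih}$ for $i\in\{1,2,3\}$ and $h\in Val(H)$. The edges are
$$Z\to H,\quad W\to H,\quad H\to T_{ih},\quad T_{ih}\to Y,$$
$$Z\leftrightarrow W,\quad W\leftrightarrow Y,\quad Z\leftrightarrow T_{ih},\quad T_{ih}\leftrightarrow T_{ih'}\ \ (h\ne h'),$$
together with a bidirected edge from $H$ to every other variable.

The *special slot* $T^*_{ih}$ is the slot of $T_{ih}$ with input $h$. *Block* $i$ is the set $\{T^*_{ih}\}_h$, and $N_i=\prod_hT^*_{ih}$. Let $Y^*$ be the slot of $Y$ with all inputs 1. The query is the $\mathcal L_{2.5}$ probability
$$Q=P(Z=0,\,W=1,\,N_1=1,\,Y^*=1).$$

*Design.* In *mode* $h$, the edges $H\to T_{ih}$ are natural, and each $H\to T_{ih'}$ with $h'\ne h$ is set to $h'$. In this mode, an entry with $H=h$ uses the special slot of every recorded $T$. An entry with $H\ne h$ contains no whole block. The experiments are as follows, where $I$ ranges over the two-element subsets of $\{1,2,3\}$.

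| Experiment | Mode | Edges from $(Z,W)$ to $H$ | Erased | Edges into $Y$ |
|---|---|---|---|---|
| $e_h$, $h\ge1$ | $h$ | natural | none | set to 1 |
| $e_0$ | 0 | set to $(1,0)$ | none | set to 1 |
| $e_I$ | 0 | set to $(0,1)$ | $T_{ih}$ with $i\notin I$ | 1 from erased variables, otherwise natural |

The variable $H$ is saturated. Every other variable has at most one child and is not saturated.

*Identifiability.* For a function $g$ of the special slots, put
$$a(g)=E[Z(1-W)g],\qquad b(g)=E[(1-Z)Wg].$$
Define $a^*(g)$ and $b^*(g)$ in the same way with $gY^*$ in place of $g$. Thus $Q=b^*(N_1)$.

Split $a,a^*$ according to the value of the slot $H_{10}$, and split $b,b^*$ according to $H_{01}$. Experiment $e_h$ supplies all parts with value $h\ge1$. Experiment $e_0$ supplies the remaining parts of $a$ and $a^*$. Experiment $e_I$ supplies the remaining part of $b(g)$ for functions of the blocks in $I$, by summing over $Y$. It also supplies the remaining part of $b^*(N_iN_j)$ for $I=\{i,j\}$, because $Y$ then receives only ones.

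The joint law of $(W,Y^*)$ is a margin of $e_0$. Hence
$$\omega=E[W],\qquad \lambda=E[Y^*],\qquad c=E[WY^*]-\omega\lambda$$
are known. Since $Z(1-W)-(1-Z)W=Z-W$, factorization gives
$$a(g)-b(g)=E[Zg]-\omega E[g],\qquad a^*(g)-b^*(g)=\lambda E[Zg]-E[WY^*]E[g].$$
Therefore
$$c\,E[g]=\lambda\big(a(g)-b(g)\big)-a^*(g)+b^*(g).\tag{3}$$

Let $x_i=E[N_i]>0$. Distinct blocks are mutually independent, so (3) shows that each $D_{ij}=c\,x_ix_j$ is known. Taking $g=N_1$ in (3) gives
$$Q=a^*(N_1)-\lambda\big(a(N_1)-b(N_1)\big)+c\,x_1.$$
If $c=0$, this identifies $Q$. Otherwise $x_1=\sqrt{D_{12}D_{13}/(c\,D_{23})}$, which again identifies $Q$.

*Absence of a rational formula.* Fix a model with $c\ne0$ and law $\mu$. We construct a formal law that reverses the signs of the $x_i$ and preserves the data. The coordinates of Lemma A.6 that do not involve $H$ are expectations of products over connected sets of slots.

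First replace each coordinate $x_i$ by $-x_i$. For a product $g$ of distinct special slots, let $\delta(g)$ be the resulting change in $E[g]$. It equals $-2E[g]$ if $g$ contains one or three whole blocks, and zero otherwise. Next, for every such $g$:

- add $\omega\,\delta(g)$ to the coordinates $E[Zg]$ and $E[ZWg]$;
- add $\omega\lambda\,\delta(g)$ to $E[ZWgY^*]$;
- add $E[WY_{\mathbf t}]\,\delta(g)$ to $E[ZWgY_{\mathbf t}]$, for each slot $Y_{\mathbf t}\ne Y^*$.

These are distinct connected sets of slots, so the changes define a formal law $\mu^\circ$. Let $\Delta$ be as in Lemma A.6(ii) with $\mathbf H=\{H\}$, and write $\Delta[\cdot]$ for its integral. Factorization gives
$$\Delta[Wg]=\omega\delta(g),\qquad \Delta[ZgY^*]=\omega\lambda\delta(g),\qquad \Delta[WgY_{\mathbf t}]=E[WY_{\mathbf t}]\delta(g),$$
where the last equation holds for every slot of $Y$. Extending $\delta$ linearly, we obtain for all functions $g$ of the special slots
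$$\Delta[Z(1-W)g]=\Delta[Z(1-W)gY^*]=0,\tag{4}$$
$$\Delta[(1-Z)Wg]=\Delta[(1-Z)WgY_{\mathbf t}]=0\qquad(Y_{\mathbf t}\ne Y^*),\tag{5}$$
$$\Delta[(1-Z)WgY^*]=c\,\delta(g).\tag{6}$$

Apply Lemma A.6(ii) with the map $\eta$ that puts $H_{zw}=0$ when $(z,w)=(Z,W)$, and $H_{zw}=1$ otherwise. We check that no entry changes.

- Every modified coordinate contains a block. By Lemma A.6(i), $\Delta$ vanishes on events determined by a set of slots containing no block. Since $\eta$ reads only $Z$ and $W$, entries without a block are unchanged.
- An entry of $e_h$ with $H=h\ge1$ requires $Z=z$, $W=w$ and $H_{zw}=h$. This never occurs under $\eta$.
- For an entry of $e_0$ with $H=0$, the map $\eta$ forces $(Z,W)=(1,0)$. Its change is zero by (4).
- For an entry of $e_I$ with $H=0$, the map $\eta$ forces $(Z,W)=(0,1)$. If the slot of $Y$ is not $Y^*$, use (5). Otherwise all recorded $T$ equal 1, and we use (5), (6) and $\delta(N_iN_j)=0$.

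By (6), $Q$ changes by $-2cx_1\ne0$. Lemma A.6(iii) completes the proof. □

**Proof of Theorem 3(b).**

*Diagram.* Let $i$ range over $\{1,2,3,4\}$, and let $I$ range over its three-element subsets. The roots are:

- a group $M_i$ of three bits, read as a number in $\{0,\dots,7\}$;
- a group $Z_i$ of two bits, read as a number in $\{0,\dots,3\}$;
- a bit $H_I$.

There are also binary sinks $S_i,T_i$, and every root is a parent of every sink.

The set $\Gamma_i=M_i\cup\{S_i,T_i\}$ is a bidirected clique. The bits of $Z_i$ are joined to each other and to all of $\Gamma_j$ for each $j\ne i$. Each $H_I$ is joined to every other variable. There are no other bidirected edges.

The bits of a group form a clique and have the same neighbours outside it. Merging each group into one variable therefore does not change the formal laws. We use the coordinates of Lemma A.6 for the merged diagram.

Let $S_i^*$ be the slot with all inputs 0, and $T_i^*$ the slot with all inputs 1. *Block* $i$ is now $\{S_i^*,T_i^*\}$.

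*Design.* Given a set $\mathbf B$ of root bits, an assignment $\mathbf b$, and a nonempty set $J$ of indices, define the *protocol* $(\mathbf B=\mathbf b;J)$ as follows. It records $\mathbf B$ and the sinks indexed by $J$. Each root sends one value to all recorded $S_i$ and one value to all recorded $T_i$.

- For $X\in\mathbf B$ with $b_X=0$, the first value is natural and the second is randomized.
- For $X\in\mathbf B$ with $b_X=1$, the first is randomized and the second is natural.
- Other roots are erased, and both of their values are randomized.

We include all arms, so any union of protocols is a randomized design. An entry contains a block only if the $S_i$ receive all zeros and the $T_i$ receive all ones. Hence the entries that contain a block are exactly those that assign $\mathbf B=\mathbf b$ and arbitrary values to all the blocks in $J$.

For each $I$, define the disjoint union of events
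$$\mathcal A_I=\{M_j=4\ \ \forall j\in I\}\ \cup\ \bigcup_{i\in I}\bigcup_{k=1}^3\{M_i=Z_i=k,\ \ M_j=5\ \ \forall j\in I\setminus\{i\}\}.$$
Let $\mathbf B_I$ consist of the bits of $M_i$ and $Z_i$ for $i\in I$. The design comprises the following protocols:

1. $(M_i=k;\{i\})$ for $k\in\{1,2,3\}$;
2. $(\mathbf B_I=\mathbf b,H_I=0;I)$ for $\mathbf b\in\mathcal A_I$, and $(\mathbf B_I=\mathbf b,H_I=1;I)$ for $\mathbf b\notin\mathcal A_I$;
3. $(H_I=1;I)$.

*Identifiability.* Put
$$n_i=(1,S_i^*,T_i^*,S_i^*T_i^*),\qquad u_{ik}=E\big[\mathbf 1[M_i=k]\,n_i\big]\in\mathbb R^4.$$
Define the linear forms $\kappa_i(x)=\det(u_{i1},u_{i2},u_{i3},x)$, and let
$$Q=\prod_{i=1}^4\kappa_i(u_{i4}).$$
This is a polynomial in $\mathcal L_{2.5}$ probabilities.

The first family of protocols determines each $\kappa_i$. The other two determine the tensors $F_I=E[\mathbf 1_{\mathcal A_I}\bigotimes_{i\in I}n_i]$, because
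$$\mathbf 1_{\mathcal A_I}=(1-H_I)\mathbf 1_{\mathcal A_I}+H_I-H_I(1-\mathbf 1_{\mathcal A_I}).$$
With tensor factors placed in index order, factorization gives
$$F_I=\bigotimes_{i\in I}u_{i4}+\sum_{i\in I}\sum_{k=1}^3u_{ik}\otimes m_{Iik},\tag{7}$$
where
$$m_{Iik}=E\Big[\mathbf 1[Z_i=k]\bigotimes_{j\in I\setminus\{i\}}\mathbf 1[M_j=5]\,n_j\Big].$$

Since $\kappa_i(u_{ik})=0$ for $k\in\{1,2,3\}$, applying $\bigotimes_{i\in I}\kappa_i$ to (7) leaves $\prod_{i\in I}\kappa_i(u_{i4})$. Every index lies in three of the sets $I$, so
$$Q^3=\prod_I\Big(\bigotimes_{i\in I}\kappa_i\Big)(F_I).$$
The right side is known, and real cube roots are unique. Thus $Q$ is identifiable.

*Absence of a rational formula.* The entries of the $u_{ik}$ with $1\le k\le4$ and of the $m_{Iik}$ are distinct coordinates. Let $e=(0,0,0,1)$. Then $Q\prod_i\kappa_i(e)$ is a nonzero polynomial. Fix a model at which it does not vanish.

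Write $u_{i4}=v_i+t_ie$ with $v_i$ in the span of $u_{i1},u_{i2},u_{i3}$. Replace every $t_i$ by $\zeta t_i$, where $\zeta$ is a primitive complex cube root of unity. The first tensor in (7) changes by
$$\sum_{\emptyset\ne J\subsetneq I}(\zeta^{|J|}-1)\bigotimes_{j\in J}t_je\ \otimes\bigotimes_{i\in I\setminus J}v_i.$$
The summand for $J=I$ is absent because $\zeta^3=1$.

For each remaining $J$, choose $i\in I\setminus J$ and expand $v_i$ in $u_{i1},u_{i2},u_{i3}$. This summand can then be cancelled in (7) by adjusting the tensors $m_{Iik}$. Each adjustment has a tensor factor $e$, so it affects only coordinates that contain a block. The same is true of the change in $u_{i4}$.

The resulting formal law $\mu^\circ$ has the original $F_I$ and the original $u_{i1},u_{i2},u_{i3}$. Its query value is $\zeta^4Q\ne Q$.

Finally, apply Lemma A.6(ii) to the variables $H_I$, with $\eta$ given by $H_I=\mathbf 1_{\mathcal A_I}$. Entries without a block are unchanged, since $\eta$ reads only roots and every modified coordinate contains a block. Entries with a block are unchanged as well:

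- in the first family, they are determined by $u_{i1},u_{i2},u_{i3}$;
- in the second, they never occur under $\eta$;
- in the third, their changes are linear functions of the change in $F_I$, which is zero.

The query does not involve the $H_I$, so its value remains $\zeta^4Q$. Lemma A.6(iii) completes the proof. □

## B Frequently Asked Questions

**Q1. Does Theorem 3 contradict the completeness of CTFID or CTFIDU$^+$?**

**Answer.** No. Part (a) relies on a prescribed domain for $H$ and on the availability of selected arms only. If $H$ is given one more value, the same design saturates nothing and Theorem 2 applies. Part (b) concerns a polynomial query, which those algorithms do not take as input.

**Q2. What role does the choice of $\Omega$ play?**

**Answer.** Full support justifies the divisions in (1). A query that is identifiable over a larger class of models is also identifiable over $\Omega$, so Theorem 2 still supplies a derivation for it. This includes classes that allow correlated exogenous variables across bidirected edges. The counterexamples do not depend on full support. The identification in Theorem 3(a) works for every compatible SCM with positive data, and the one in Theorem 3(b) works for every compatible SCM.
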